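# RewindGuard: Byzantine-robust Asynchronous Federated Learning with Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning (FL), the server releases a new model after every update. A defense must therefore act on one update at a time, while the attacker watches the outcome and controls the timing. We propose *RewindGuard*, a defense that needs no trusted dataset, no client identities, and no statistical assumption. Suppose that $m$ of $T$ updates are malicious, $M$ clients work concurrently, and the model space has diameter $D$. Suppose also that the benign updates satisfy $\|g_t\|\le G$ and $\sum g_tg_t^\top\preceq s^2I$. We prove that the regret on the benign updates is

$$\tilde O\big(DG\sqrt{MT}+Ds\sqrt m\big)$$

against an adaptive attacker. This is optimal up to logarithmic factors, and the server stores only polylogarithmically many vectors. The previous distribution-free cost of the attack was $DGm$, which is typically larger by a factor that grows as the square root of the dimension. Buffering updates and applying a robust aggregation rule provably cannot attain our bound. We also obtain near-minimax rates for outlier-robust non-smooth stochastic convex optimization in one pass and nearly linear memory, and a guarantee for non-smooth non-convex objectives.

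## 1 Introduction

**Background and Motivation:** Fang, Liu, Gong, and Bentley [1] asked for an asynchronous FL method that is as accurate as asynchronous SGD without attacks and that withstands adaptive poisoning. Their method, AFLGuard, compares each update with a gradient computed on a trusted dataset $X_s$. For strongly convex objectives and i.i.d. data in dimension $d$, they prove convergence to a neighborhood of radius of order $\sqrt{d/|X_s|}$. This is the accuracy that the trusted dataset provides by itself, and it does not improve as clients contribute. They leave open the case of a server that knows nothing about the data domain.

Without a trusted reference, the main obstacle is the dimension. A gradient of size $\sigma$ in every direction has norm $G\approx\sigma\sqrt d$. An $\varepsilon$ fraction of updates of that norm, all pointing the same way, biases the average by $\varepsilon\sigma\sqrt d$. Spectral methods reduce this bias to $\sigma\sqrt\varepsilon$ [9], but they are applied to a fixed collection of at least about $d$ gradients, computed at one model.

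An asynchronous server has no such collection. Its model changes after each update, the clients' data may differ and drift, and later updates depend on its earlier decisions. We ask whether the spectral guarantee survives in this setting.

**Our Work:** We show that it does. RewindGuard applies an update at once, but only provisionally. It examines the same update again inside blocks of increasing dyadic lengths. When a block ends, the server returns to the model from the start of the block and takes one step along the block's filtered sum. Longer blocks use slightly smaller learning rates.

This rule has two effects. Filtering errors enter the regret only through the sum of their *squares*, even when the attacker chooses their directions. In addition, a filter influences nothing until its block is over, so feedback cannot be used against it.

Our contributions are as follows.

- We prove a distribution-free regret bound in which the cost of the attack depends on the spectral norm of the benign updates (Theorem 1). To our knowledge, no such bound was known even without delays and with unlimited memory.
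- We prove a matching lower bound. We also give parameters for which buffered robust aggregation has regret $\Omega(T^{2/3})$, while RewindGuard has regret $\tilde O(\sqrt T)$ (Theorem 2).
- For i.i.d. data, we obtain the rate of SGD plus a near-optimal error floor, using one gradient per sample and no smoothness (Theorem 3).

## 2 Preliminaries and Related Work

### 2.1 Background on Federated Learning

**Notations:** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $[n]=\{1,\dots,n\}$. The model space $\Theta\subset\mathbb R^d$ is closed and convex with diameter at most $D$, and $\Pi$ is the projection onto it. The notation $\tilde O$ hides factors polylogarithmic in $T$, $d$, and the inverse failure probability.

**Asynchronous FL:** The server keeps $M\le T$ *tasks* open. A task asks a client for a gradient at a given model, and the first $M$ tasks use $\theta^0\in\Theta$. When the $t$th update $g_t$ arrives, the server computes $\theta^t$ and opens a task at $\theta^t$, with the same client or a new one. Thus $g_t$ answers a task at some model $\theta^{t-1-\tau_t}$, where the delay $\tau_t$ is unrestricted. We take the horizon $T$ to be a power of two.

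The regret on a set $H\subseteq[T]$ of benign updates is

$$\mathrm{Reg}(H)=\max_{w\in\Theta}\sum_{t\in H}\langle g_t,\theta^{t-1-\tau_t}-w\rangle .$$

If each benign $g_t$ is a subgradient of a convex loss $f_t$, this bounds $\sum_{t\in H}\big(f_t(\theta^{t-1-\tau_t})-f_t(w)\big)$ for every $w\in\Theta$. The losses may be unrelated to each other.

### 2.2 Byzantine-robust FL

**Byzantine-Robust Asynchronous FL:** Kardam [2] tests empirical Lipschitz coefficients, Zeno++ [3] and AFLGuard [1] use trusted data, and BASGD [4] aggregates buffers. See [6] for a recent addition. Dahan and Levy [5] obtain vanishing excess risk for smooth convex losses. They use persistent clients with i.i.d. data and store one vector per client. In our model a client may appear only once, and an error floor is then unavoidable.

**Online Learning with Outliers:** The closest work is that of van Erven, Sachs, Koolen, and Kotłowski [7], from which we take the notion of regret on an unknown set of benign rounds. They show that $m$ outliers add $O(DGm)$ to the regret, and that this is tight when only gradient norms are bounded. Zhang and Cutkosky [8] treat unbounded domains, also at a cost linear in $Gm$.

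**High-Dimensional Robust Optimization:** Spectral aggregation has been used in synchronous FL, both without trusted data [10] and with it [11]. Gao et al. [12] obtain near-minimax rates for robust stochastic convex optimization by repeatedly processing a stored sample. Diakonikolas et al. [13] give streaming algorithms with nearly linear memory. In their model the whole stream, outliers included, is i.i.d., and estimating one mean takes $\tilde O(d^2/\varepsilon)$ samples.

**Differences between RewindGuard and Earlier Techniques:** Dyadic partial sums are familiar from private continual release and private online learning [16, 17]. There the errors are independent noise, whereas ours are adversarial. The learning rates that depend on block length are what allow us to handle them. Each level resembles the outer step of Lookahead [19]. Keeping a sketch hidden until its single use is an idea from adversarially robust streaming [18].

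Our block filter follows the spectral filtering approach [9, 13]. Its analysis uses the classical energy inequality for least mean squares (LMS) [15], and a dyadic argument similar to one of Price and Xun [14]. Any filter with the guarantee of Lemma 3 could replace it.

## 3 Problem Formulation

**Threat Model:** The attacker is computationally unbounded. It knows the method and its parameters, and it sees every model and every benign update, including those in transit. It chooses the malicious updates and the order of arrival adaptively. In Theorem 1, it may choose the benign losses as well. It does not see the server's private random coins or internal state. A client that never replies is timed out, and its update is recorded as zero and counted as malicious.

**Defense Goals:** The regret should be that of asynchronous SGD plus the smallest possible cost for the attack. Memory and time per update should be nearly linear in $d$.

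**Server's Capability and Knowledge:** The server has no data and keeps no record of clients. It knows $T$, $M$, $D$, and the bounds $G$, $s$, $m$ of Assumption 1 below. We count exact operations on real numbers.

## 4 RewindGuard

**Intuitions:** A few updates that share a direction are not suspicious. Many such updates are, but this becomes visible only over a long period. Short blocks therefore let the model react quickly, and long blocks remove the bias that the short blocks missed.

Fix a failure probability $\beta\in(0,1)$ and put $\ell=\lceil\log_2(2T/\beta)\rceil$.

**Acceptance Criteria:** The procedure $\mathrm{Filter}(s,q)$, for an integer $q\ge1$, reads vectors $u_1,\dots,u_n$ with $n\le2^{\ell-1}$. It builds sets $S_1\supseteq\dots\supseteq S_\ell$ online and accepts $u_t$ if $t\in S_\ell$. The first set is $S_1=\{t:\|u_t\|\le s\}$.

Let $\gamma=80q\ell^4s^2$. Define $d\times d$ matrices by $A^0_t=I$ and, for $j\in[\ell]$,

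$$A^j_1=0,\qquad A^j_{t+1}=A^j_t+\frac{\mathbf 1[t\in S_j]}{\gamma}\,u_tu_t^\top\big(A^{j-1}_t-A^j_t\big).\tag{1}$$

Level $j$ is an LMS learner that imitates level $j-1$. Only heavily used directions are learned through many levels.

The *score* of $u_t$ at level $j$ is $a^j_t=\|u_t^\top A^j_t\|^2$. The matrices are never stored. Instead, each gate $j<\ell$ draws its own $k=300\ell$ independent standard Gaussian vectors $\omega$. It maintains $A^0_t\omega,\dots,A^j_t\omega$ using (1) and computes

$$\hat a^j_t=\frac{3}{2k}\sum_\omega\langle u_t,A^j_t\omega\rangle^2 .$$

Let $W_j=8\ell^3s^22^{\ell-j}$. Gate $j$ decides whether an index $t\in S_j$ passes into $S_{j+1}$ as follows.

- If $\hat a^j_t>W_j$, it does not pass.
- If $\hat a^j_t\le2^{-\ell}W_j$, it passes.
- Otherwise, its *class* is the $i\in[\ell]$ with $\hat a^j_t\in(2^{-i}W_j,2^{1-i}W_j]$. It passes if and only if fewer than $(q+1)2^i$ indices of this class have already passed gate $j$.

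**Algorithm of RewindGuard:** For $t\in[T]$, let $2^j$ be the largest power of two dividing $t$, and define the block $B_t=\{t-2^j+1,\dots,t\}$. Blocks of equal length are disjoint, so each index lies in at most $\ell$ blocks. Given $\kappa,\delta>0$, put $\kappa_j=\kappa+j\delta$.

> **Algorithm 1: RewindGuard (server).**
>
> Open $M$ tasks at $\theta^0$. For $t=1,\dots,T$:
>
> 1. Receive $g_t$. If $\|g_t\|>G$, replace it by $0$.
> 2. For each block $B_i$ that begins at $t$, start a copy of $\mathrm{Filter}(s,1)$ with fresh coins and set $\hat g_i=0$.
> 3. For each block $B_i$ that contains $t$, give $g_t$ to its filter. If that filter accepts, add $g_t$ to $\hat g_i$.
> 4. With $|B_t|=2^j$, set
> $$\theta^t=\Pi\big(\theta^{t-2^j}-\hat g_t/\kappa_{j+1}\big).\tag{2}$$
> 5. Delete the filter of $B_t$ and open a task at $\theta^t$.

For each block length, the server holds one checkpoint, one sum, and one filter of $O(\ell^3)$ vectors. Its memory and its time per update are therefore $O(\ell^4d)$.

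## 5 Theoretical Security Analysis

Our main result uses one deterministic condition on the benign updates.

**Assumption 1.** *The set $H\subseteq[T]$ omits at most $m$ indices, $\|g_t\|\le G$ for all $t\in H$, and $\sum_{t\in H}g_tg_t^\top\preceq s^2I$.*

**Theorem 1.** *Let $m\ge1$ and $M'=1+2\ell(M-1)$. Run Algorithm 1 with $\kappa=G\sqrt{M'T}/D$ and $\delta=14\ell^{5/2}s\sqrt m/D$. For every adaptive attacker, with probability at least $1-\beta$, all sets $H$ that satisfy Assumption 1 have*

$$\mathrm{Reg}(H)\le DG\sqrt{M'T}+14\,\ell^{7/2}Ds\sqrt m .$$

*Proof.* See Appendix A.1. ∎

**Remark.** The dimension does not appear in this bound. For $M=1$, the first term is the usual regret bound of gradient descent. If $m=\varepsilon T$, $s^2=\sigma^2T$, and $G=\sigma\sqrt d$, the attack costs $\tilde O(D\sigma\sqrt\varepsilon)$ per update. The bound of [7] gives $D\sigma\varepsilon\sqrt d$.

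The next theorem shows that both terms are necessary, and that a better aggregation rule alone cannot attain them. A *buffered method* has a buffer size $b\in[T]$, a learning rate $\eta>0$, and a rule $\mathrm{Agg}$. After every $b$ updates, it sets $\theta\leftarrow\Pi(\theta-\eta\,\mathrm{Agg}(\text{these updates}))$. We require only that $\mathrm{Agg}(g,\dots,g)=g$ when $\|g\|\le G$. This holds for the mean, medians, trimmed means, Krum, and the usual spectral rules.

**Theorem 2.** *Let $\Theta$ be the ball of diameter $D$ centered at $\theta^0=0$, and let $d\ge T$.*

*(i) Suppose $M$ divides $T$, $m\le T$, and $MG^2\le s^2\le mG^2$. For every randomized server, some attack satisfying Assumption 1 gives*

$$\mathbb E\,\mathrm{Reg}(H)\ge\tfrac18\big(DG\sqrt{MT}+Ds\sqrt m\big).$$

*(ii) Let $r\ge2$ be a power of two, and let $T=r^3$, $m=r^2$, $s^2=2r$, $M=G=1$, and $D=2$. Every buffered method has $\mathrm{Reg}(H)\ge T^{2/3}/20$ on some stream satisfying Assumption 1. For the same parameters, Theorem 1 gives $\tilde O(\sqrt T)$.*

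*Proof.* See Appendix A.2. ∎

We now turn to a population objective $F(\theta)=\mathbb E_x[f(\theta,x)]$.

**Assumption 2.** *For each task, a client draws a fresh independent sample. Its gradient has norm at most $G$ and is an unbiased estimate of a (sub)gradient of $F$ at the requested point.*

**Assumption 3.** *One of the following holds.*

*(a) At every point, the gradient has second moment matrix at most $\sigma^2I$. The attacker replaces at most $\varepsilon T$ updates, and may choose each one after seeing it.*

*(b) At every point, the gradient has covariance at most $\sigma^2I$. Each contacted client is malicious independently with probability $\varepsilon\le0.45$.*

In case (b), $\|\nabla F\|$ may be much larger than $\sigma$. For this case we use a variant of Algorithm 1, given in Appendix A.3, that sends each task to $O(\log T)$ clients. It also holds the replies to open tasks, so its memory is $\tilde O(Md)$.

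For non-convex $F$, let $\|\nabla F(z)\|_\rho$ be the distance from $0$ to the convex hull of the gradients at points within distance $\rho$ of $z$.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold, and let $\Gamma=G\sqrt{M/T}+\sigma\sqrt\varepsilon$. With the parameters in Appendix A.3, the following hold.*

*(i) If $F$ is convex, the average $\bar\theta$ of the models of all tasks satisfies*

$$\mathbb EF(\bar\theta)-\min_\Theta F=\tilde O(D\Gamma).$$

*(ii) Let $F$ be differentiable on $\mathbb R^d$, let $F(z_0)-\inf F\le\Delta$, and let $\rho>0$. Then $K$ consecutive runs, each satisfying the assumptions, produce a point $z$ with*

$$\mathbb E\|\nabla F(z)\|_\rho\le\frac{\Delta}{\rho K}+\tilde O(\Gamma).$$

*Proof.* See Appendix A.3. ∎

**Remark.** The floor in (i) is necessary when $\sigma\le G\sqrt\varepsilon$. Consider linear losses on an interval of length $D$, with slope $\xi\sigma/\sqrt\varepsilon$ with probability $\varepsilon$ and slope zero otherwise, for an unknown sign $\xi$. In case (b), the attacker can make the two nonzero slopes equally likely, which forces excess risk $D\sigma\sqrt\varepsilon/2$. The term $DG/\sqrt T$ is necessary without any attack. Thus the rate for $M=1$ is minimax up to logarithms.

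For $G^2=d\sigma^2$ and $M=1$, the floor is reached after $\tilde O(d/\varepsilon)$ gradients in total. The standard analysis of robust gradient descent uses $d/\varepsilon$ steps of at least $d$ gradients each. The attacker in [12] is stronger than ours in one respect: it sees all samples before training starts.

## 6 Conclusion and Future Work

We showed that the spectral guarantee of robust statistics can be achieved one update at a time, under arbitrary delays and full feedback, in nearly linear memory and without trusted data.

Our results are theoretical, and the logarithmic factors are large. In particular, Theorem 3 under Assumption 3(a) is informative only when $\varepsilon$ is below an inverse polylogarithm. Unlike AFLGuard, our population guarantees require a benign majority. Natural next steps are to reduce the logarithms, to adapt to unknown $s$ and $m$, and to combine rewinding with a small trusted dataset against a malicious majority.

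## A Appendix

### A.1 Proof of Theorem 1

Let $h_1,\dots,h_T$ be any vectors of norm at most $G$, and define the block errors

$$e_t=\hat g_t-\sum_{i\in B_t}h_i .$$

Each $\hat g_t$ has norm at most $|B_t|G$. Adding the bounds of Lemmas 1 and 2 below gives

$$
\begin{aligned}
\max_{w\in\Theta}\sum_{t=1}^T\langle h_t,\theta^{t-1-\tau_t}-w\rangle
&\le\frac{(\kappa+\ell\delta)D^2}{2}+\frac{M'TG^2}{2\kappa}+\frac1{2\delta}\sum_{t<T}\|e_t\|^2\\
&=DG\sqrt{M'T}+\frac{\ell\delta D^2}{2}+\frac1{2\delta}\sum_{t<T}\|e_t\|^2.
\end{aligned}\tag{3}
$$

This inequality holds for every execution.

Fix $t$ and condition on all randomness except the coins of the filter of $B_t$. No other filter receives this filter's decisions. Its coins first affect the execution through $\theta^t$, which is released after the last update of $B_t$ has arrived. The filter's input is therefore fixed under the conditioning, and Lemma 3 applies. By a union bound, the conclusion of Lemma 3 holds for all $T$ filters with probability at least $1-T2^{-4\ell}\ge1-\beta$.

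On this event, take any $H$ that satisfies Assumption 1, and put $h_t=\mathbf 1[t\in H]g_t$. Let $S$ be the set accepted by the filter of $B_t$, and let $m_t=|B_t\setminus H|$. Then

$$e_t=\sum_{i\in S\setminus H}g_i-\sum_{i\in(B_t\cap H)\setminus S}g_i .$$

If $p$ vectors satisfy $\sum uu^\top\preceq\lambda I$, their sum has norm at most $\sqrt{p\lambda}$ by Cauchy–Schwarz. Lemma 3 with $q=1$ thus gives

$$\|e_t\|\le\sqrt{160\ell^5s^2m_t}+\sqrt{\ell m_ts^2}\le14\ell^{5/2}s\sqrt{m_t}.$$

Each index lies in at most $\ell$ blocks, so $\sum_t\|e_t\|^2\le196\ell^6s^2m$. With the stated $\delta$, each of the last two terms of (3) is at most $7\ell^{7/2}Ds\sqrt m$. ∎

It remains to prove the three lemmas.

**Lemma 1.** *For arbitrary vectors $\hat g_t$ and every $w\in\Theta$, the iterates (2) satisfy*

$$\sum_{t=1}^T\langle h_t,\theta^{t-1}-w\rangle\le\frac{\kappa+\ell\delta}{2}\|w-\theta^0\|^2+\sum_{t=1}^T\frac{\|h_t\|^2}{2\kappa}+\sum_{t<T}\frac{\|e_t\|^2}{2\delta}.$$

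*Proof.* For an integer interval $I=(a,a+2^j]\subseteq[T]$ with $2^j$ dividing $a$, define

$$R(I)=\sum_{t\in I}\frac{\|h_t\|^2}{2\kappa}+\sum_{a<t<a+2^j}\frac{\|e_t\|^2}{2\delta}.$$

We show by induction on $j$ that, for all $w\in\Theta$,

$$\sum_{t\in I}\langle h_t,\theta^{t-1}-w\rangle\le\frac{\kappa_j}{2}\|w-\theta^a\|^2+R(I).\tag{4}$$

For $j=0$ this is Young's inequality.

For $j\ge1$, split $I$ at $c=a+2^{j-1}$ into halves $I_1$ and $I_2$. Then $B_c=I_1$ and $\theta^c=\Pi(\theta^a-\hat g_c/\kappa_j)$. Apply (4) to $I_1$ with comparator $\theta^c$, and to $I_2$ with comparator $w$. The left side of (4) is then at most

$$\frac{\kappa_{j-1}}2\big(\|\theta^c-\theta^a\|^2+\|w-\theta^c\|^2\big)+\langle\hat g_c-e_c,\theta^c-w\rangle+R(I_1)+R(I_2).$$

The optimality condition for the projection gives

$$\langle\hat g_c,\theta^c-w\rangle\le\frac{\kappa_j}2\big(\|w-\theta^a\|^2-\|w-\theta^c\|^2-\|\theta^c-\theta^a\|^2\big).$$

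Since $\kappa_j-\kappa_{j-1}=\delta$, we obtain the upper bound

$$\frac{\kappa_j}2\|w-\theta^a\|^2+\Big(\langle e_c,w-\theta^c\rangle-\frac\delta2\|w-\theta^c\|^2\Big)+R(I_1)+R(I_2).$$

The expression in parentheses is at most $\|e_c\|^2/(2\delta)$, which proves (4). The lemma is the case $I=[T]$. ∎

**Lemma 2.** *If $\|\hat g_t\|\le|B_t|G$ and $\|h_t\|\le G$ for all $t$, then*

$$\sum_{t=1}^T\langle h_t,\theta^{t-1-\tau_t}-\theta^{t-1}\rangle\le(M-1)\ell TG^2/\kappa .$$

*Proof.* Form a tree on $\{0,\dots,T-1\}$ in which the parent of $t\ge1$ is $t-|B_t|$. Projection is nonexpansive, so the models at $t$ and at its parent are within distance $|B_t|G/\kappa$.

The subtree of $t\ge1$ is $\{t,\dots,t+|B_t|-1\}$. Hence $0,1,\dots,T-1$ is a depth-first order. A depth-first traversal crosses each edge at most twice, so

$$\sum_{i=1}^{T-1}\|\theta^i-\theta^{i-1}\|\le\frac{2G}\kappa\sum_{t<T}|B_t|=\frac{GT\log_2T}{\kappa}.$$

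The $t$th term in the lemma is at most $G\sum_{i=t-\tau_t}^{t-1}\|\theta^i-\theta^{i-1}\|$. A given $i$ appears here only if the task of update $t$ is open both before and after arrival $i$. There are at most $M-1$ such tasks. ∎

**Lemma 3.** *Fix $u_1,\dots,u_n$ with $n\le2^{\ell-1}$, and let $S$ be the set accepted by $\mathrm{Filter}(s,q)$. With probability at least $1-2^{-4\ell}$, both of the following hold.*

*(i) $\sum_{t\in S}u_tu_t^\top\preceq160q\ell^5s^2I$.*

*(ii) Every $H\subseteq[n]$ with $\sum_{t\in H}u_tu_t^\top\preceq s^2I$ satisfies $|H\setminus S|\le\ell(n-|H|)/q$.*

*Proof.* The matrices $A^j_t$ are determined by the input and by $S_1,\dots,S_j$. These sets depend only on the coins of gates $1,\dots,j-1$. Given those coins, $\hat a^j_t$ has the distribution of $\frac32a^j_t\chi^2_k/k$.

We use the bound $\mathbb P(|\chi_k^2/k-1|\ge x)\le2e^{-kx^2/8}$ for $0<x<1$ [22, Example 2.11], with $x=1/3$. It shows that

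$$a^j_t\le\hat a^j_t\le2a^j_t\quad\text{for all }t\text{ and all }j<\ell,\tag{5}$$

except with probability $2n\ell e^{-k/72}\le2^{-4\ell}$. Assume (5) from now on.

Let $U_j$, $P_j$, and $Q_j$ be the $n\times d$ matrices whose $t$th rows are $u_t^\top$, $u_t^\top A^{j-1}_t$, and $u_t^\top A^j_t$ for $t\in S_j$, and zero otherwise. We claim that

$$\|P_j\|_F^2\le\gamma2^{\ell-j}\quad\text{for all }j\in[\ell].\tag{6}$$

For $j=1$, the left side is at most $ns^2\le\gamma2^{\ell-1}$. At gate $j$, the estimated scores that pass in one class total at most $2(q+1)W_j$. Those that are at most $2^{-\ell}W_j$ total at most $W_j/2$. Therefore

$$\|P_{j+1}\|_F^2=\sum_{t\in S_{j+1}}a^j_t\le5q\ell W_j=\gamma2^{\ell-j-1},$$

which proves (6).

By (6) and Proposition 1 below,

$$\|U_\ell\|\le\|U_\ell-P_\ell\|+\|P_\ell\|_F\le\sqrt{(\ell-1)\gamma}+\sqrt\gamma\le\sqrt{2\ell\gamma}.$$

This proves (i).

For (ii), Proposition 2 below, together with (5) and (6), gives $\sum_{t\in H}\hat a^j_t\le W_j$. So no index of $H$ has an estimated score above $W_j$, and fewer than $2^i$ indices of $H$ belong to class $i$. If gate $j$ stops an index of class $i$, that class has more than $(q+1)2^i$ members. More than $q2^i$ of them lie outside $H$.

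In every class, the number of stopped indices of $H$ is therefore at most $1/q$ times the number of members outside $H$. Summing over the classes and the gates proves (ii). ∎

The two propositions are deterministic and hold for any nested sets $S_j$ with $S_1$ as defined in Section 4.

**Proposition 1.** *For every $j\in[\ell]$,*

$$\|U_j-P_j\|^2\le(j-1)\gamma,\qquad\|U_j-Q_j\|^2\le j\gamma,\qquad\|Q_j\|_F\le\|P_j\|_F .$$

*Proof.* We first recall the LMS inequality [15]. Let $y'=y+\gamma^{-1}u(p-\langle u,y\rangle)$, where $p\in\mathbb R$ and $\|u\|^2\le\gamma$. For any vector $w$, put $\alpha=\langle u,y-w\rangle$ and $\nu=p-\langle u,w\rangle$. Then

$$\gamma\|y'-w\|^2-\gamma\|y-w\|^2\le2\alpha(\nu-\alpha)+(\nu-\alpha)^2=\nu^2-\alpha^2 .$$

Fix a unit vector $v$. By (1), the vector $y=A^j_tv$ starts at zero and makes such a step at each $t\in S_j$, with $p=\langle u_t,A^{j-1}_tv\rangle$. Summing over these steps gives

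$$\|Q_jv-U_jw\|^2\le\gamma\|w\|^2+\|P_jv-U_jw\|^2 .$$

Taking $w=0$ and summing over an orthonormal basis proves the third claim. Taking $w=v$ gives $\|U_j-Q_j\|^2\le\gamma+\|U_j-P_j\|^2$.

Finally, $P_1=U_1$, and $U_{j+1}-P_{j+1}$ is obtained from $U_j-Q_j$ by setting some rows to zero. The first two claims follow by induction. ∎

**Proposition 2.** *If $\sum_{t\in H}u_tu_t^\top\preceq s^2I$, then $\sum_{t\in H}a^j_t\le4\ell^3s^2\|P_j\|_F^2/\gamma$.*

*Proof.* Let $\mathrm{tri}(X)$ be the strictly lower triangular part of an $n\times n$ matrix $X$. Repeated halving writes it as a sum of $\lceil\log_2n\rceil\le\ell-1$ matrices, each made of submatrices of $X$ on disjoint rows and disjoint columns. Hence $\|\mathrm{tri}(X)\|\le(\ell-1)\|X\|$. Also, $\|\mathrm{tri}(X)\|_F\le\|X\|_F$.

Let $Z$ have rows $\mathbf 1[t\in H]u_t^\top$, so that $\|Z\|\le s$. We drop the subscript $j$. By (1), the matrix with rows $\mathbf 1[t\in H]u_t^\top A^j_t$ equals

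$$Y=\gamma^{-1}\,\mathrm{tri}(ZU^\top)(P-Q).$$

Proposition 1 gives $\|U-P\|\le\sqrt{\ell\gamma}$, $\|P-Q\|\le2\sqrt{\ell\gamma}$, and $\|P-Q\|_F\le2\|P\|_F$. Writing $U=(U-P)+P$, we obtain

$$
\begin{aligned}
\gamma\|Y\|_F&\le\|\mathrm{tri}(Z(U-P)^\top)\|\,\|P-Q\|_F+\|ZP^\top\|_F\,\|P-Q\|\\
&\le(\ell-1)s\sqrt{\ell\gamma}\cdot2\|P\|_F+s\|P\|_F\cdot2\sqrt{\ell\gamma}\\
&=2\ell s\sqrt{\ell\gamma}\,\|P\|_F .
\end{aligned}
$$

The claim follows because $\|Y\|_F^2=\sum_{t\in H}a^j_t$. ∎

### A.2 Proof of Theorem 2

Let $v_1,\dots,v_T$ be orthonormal. All losses below are linear, and all unspecified updates are zero and benign.

**Part (i).** Let $\xi_1,\xi_2,\dots$ be independent uniform signs. We give one attack for each term.

For the first attack, use $T/M$ phases. In phase $i$, answer each of the $M$ tasks that are open at its start with $\xi_iGv_i$. The set $H=[T]$ satisfies Assumption 1 because $MG^2\le s^2$. The models of these tasks are independent of $\xi_i$, so

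$$\mathbb E\,\mathrm{Reg}(H)=\frac D2\Big\|\sum_tg_t\Big\|=\frac D2G\sqrt{MT}.$$

For the second attack, send $g_t=\xi_t(s/\sqrt m)v_1$ for $t\le m$, answering the oldest task each time. Let $H_+$ omit the updates with $\xi_t=-1$, and let $H_-$ omit those with $\xi_t=1$. Both sets satisfy Assumption 1, and

$$\mathrm{Reg}(H_+)+\mathrm{Reg}(H_-)=\sum_{t\le m}\langle g_t,\theta^{t-1-\tau_t}\rangle+\frac D2s\sqrt m .$$

The sum on the right has mean zero. So one of the two sets has expected regret at least $Ds\sqrt m/4$. The better of the two attacks proves (i).

**Part (ii).** In each stream below, all updates in a buffer are equal, so $\mathrm{Agg}$ returns their common value.

*Case $b\ge r$.* Fill the $i$th complete buffer with $\sqrt{r/b}\,v_i$, and let $H=[T]$. The second moment in each direction is at most $r$. The model is orthogonal to $v_i$ during buffer $i$, so

$$\mathrm{Reg}(H)=\Big\|\sum_tg_t\Big\|=\sqrt{\lfloor T/b\rfloor br}\ge r^2/\sqrt2 .$$

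*Case $b<r$ and $\eta\ge1/4$.* Fill the $i$th complete pair of buffers with $v_i$ and then $-v_i$, and let $H=[T]$. The second moment in each direction is at most $2b\le s^2$, and the updates sum to zero. The first buffer of a pair has zero loss. After it, $\langle\theta,v_i\rangle\le-\eta/(1+\eta)\le-1/5$. Hence

$$\mathrm{Reg}(H)\ge\lfloor T/(2b)\rfloor\,b/5\ge T/20 .$$

*Case $b<r$ and $\eta<1/4$.* Repeat the following cycle as often as it fits: $r$ benign buffers of $-v_1/r$, then one malicious buffer of $v_1$. There are at most $T/(r+1)\le m$ malicious updates, and the benign second moment is at most $T/r^2=r$.

In each cycle the model moves from $0$ to $\eta v_1$ and returns to $0$. A cycle has length $b(r+1)\le T$, so the cycles contain at least $T/4$ benign updates. Each of them has regret at least $3/(4r)$ against $w=v_1$. Hence $\mathrm{Reg}(H)\ge3r^2/16$. ∎

### A.3 Proof of Theorem 3

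We may assume $\sigma\le G$. We may also tune the method with $\max\{\varepsilon,1/T\}$ in place of $\varepsilon$, which at most doubles $\Gamma$. So assume $\varepsilon\ge1/T$, and set $\beta=1/T$.

Number the $N=T+M$ tasks in the order in which they are opened, and let $\vartheta_i$ be the model of task $i$. Let $\tilde g_i$ be its *clean gradient*, defined as follows. In case (a), it is the gradient before any replacement. In case (b), it is the reply of the task's lowest-numbered benign client, or an independent stochastic gradient if the task has no benign client. In both cases it is conditionally unbiased.

The main step is to prove

$$\bar R:=\mathbb E\max_{w\in\Theta}\sum_{i=1}^N\langle\tilde g_i,\vartheta_i-w\rangle=\tilde O(DT\Gamma).\tag{7}$$

The maximum is always at most $NGD$. Events of probability $O(1/T)$ therefore contribute only $O(GD)$.

We use the matrix Freedman inequality [21]. If symmetric $d\times d$ martingale differences satisfy $\lambda_{\max}(X_i)\le L$ and $\sum_i\mathbb E[X_i^2\mid\text{past}]\preceq VI$, then

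$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big)\le d\exp\Big(-\frac{x^2}{2V+2Lx/3}\Big).$$

Suppose adapted vectors $\zeta_1,\dots,\zeta_n$ have norm at most $C$ and conditional second moment at most $\sigma^2I$. Apply the inequality to the centered matrices $\zeta_i\zeta_i^\top$, with $L=C^2$, $V=nC^2\sigma^2$, and $x=2n\sigma^2+2C^2\ln(dT)$. With probability at least $1-1/T$, it gives

$$\sum_i\zeta_i\zeta_i^\top\preceq\big(3n\sigma^2+2C^2\ln(dT)\big)I.\tag{8}$$

**Proof of (7) in case (a).** Run Algorithm 1 with $m=\lceil\varepsilon T\rceil$ and $s^2=3N\sigma^2+2G^2\ln(dT)$. On the event (8) for the vectors $\tilde g_i$, the updates that arrive unchanged satisfy Assumption 1. Theorem 1 bounds their contribution.

At most $m+M$ tasks remain. Write $\vartheta_i-w=(\vartheta_i-\theta^0)+(\theta^0-w)$. By Cauchy–Schwarz, these tasks contribute at most

$$\sqrt{m+M}\,\Big(\Big(\sum_{i=1}^N\langle\tilde g_i,\vartheta_i-\theta^0\rangle^2\Big)^{1/2}+sD\Big).$$

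The inner sum has expectation at most $N\sigma^2D^2\le s^2D^2$. Since $s\sqrt{m+M}=\tilde O(T\Gamma)$, (7) follows.

**The variant for case (b).** Send each task to $b=\lceil400\ln(2T)\rceil$ numbered clients. The task arrives when all its replies are in. Replies of norm above $G$ are set to zero. Put

$$\ell=\lceil\log_2(2T^2b^2)\rceil,\qquad s^2=b\big(3bN\sigma^2+8G^2\ln(dT)\big).$$

We keep (2) and the formula for $\kappa$, and change how a block forms its sum.

1. The block runs independent copies of $\mathrm{Filter}(s,q)$ for $q=1,2,4,\dots,2^{2\ell}$. Each copy receives the $\binom b2$ pairwise differences of the replies of every task in the block.
2. The *cost* of a pair is the smallest $q$ whose filter accepts its difference, or $\infty$ if there is none. A reply has cost $1$ to itself.
3. The *radius* of a reply is the smallest $c$ such that more than half of the task's replies have cost at most $c$ to it.
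4. For each task, the block adds the reply of smallest radius to its sum, breaking ties by the lowest number.

The block sums still satisfy $\|\hat g_t\|\le|B_t|G$. Thus (3) holds, where $h_t$ is the clean gradient of the $t$th task to arrive.

**Proof of (7) in case (b).** The following three events hold together with probability $1-O(1/T)$.

- Every task has a strict benign majority. By Hoeffding's inequality, this fails with probability at most $Ne^{-b/200}$.
- The differences of all benign pairs have total second moment at most $s^2I$. To see this, apply (8) with $C=2G$ to the noise vectors $\zeta$ of the benign replies. The mean cancels within a task, where $\sum_{p<p'}(\zeta_p-\zeta_{p'})(\zeta_p-\zeta_{p'})^\top\preceq b\sum_p\zeta_p\zeta_p^\top$.
- All filters satisfy the conclusion of Lemma 3. This follows from the independence argument in Appendix A.1.

Assume these events. Consider a block $B_t$ with $m_t$ malicious replies, and hence at most $bm_t$ pairs that are not benign. Filter $q$ rejects at most $\ell bm_t/q$ benign pairs. For $q=2^{2\ell}$ this number is less than one, so all benign pairs have finite cost.

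For a task $i$ in the block, let $c_i$ be the largest cost of a benign pair. Call the task *affected* if it has a malicious reply or if $c_i>1$. In an unaffected task, the selected reply is the clean gradient. At most $m_t$ affected tasks have $c_i=1$, and at most $\ell bm_t/q$ have $c_i=2q$. Hence

$$\sum_{i\text{ affected}}c_i\le m_t+2\ell\cdot2\ell bm_t\le5\ell^2bm_t.\tag{9}$$

Summing Lemma 3(i) over the filters, with weight $1/q$ for filter $q$, gives

$$\sum_{\text{differences }u}\frac{uu^\top}{\mathrm{cost}(u)}\preceq160(2\ell+1)\ell^5s^2I.\tag{10}$$

Every benign reply of task $i$ has radius at most $c_i$, so the selected reply does too. Two strict majorities intersect. The selected reply therefore has cost at most $c_i$ to some benign reply, and that reply has cost at most $c_i$ to the clean gradient.

It follows that $e_t$ splits into two sums. Each contains at most one signed difference per affected task $i$, of cost at most $c_i$. Cauchy–Schwarz with (9) and (10) gives

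$$\|e_t\|^2=O(\ell^8bs^2m_t).$$

We have $\mathbb E\sum_tm_t\le\ell\varepsilon bN$. Choose $\delta=\ell^4bs\sqrt{\varepsilon N}/D$. The last two terms of (3) then contribute $\tilde O(Ds\sqrt{\varepsilon T})=\tilde O(DT\Gamma)$ in expectation. The $M$ tasks that are still open add at most $MGD\le DT\Gamma$. This proves (7).

**Part (i).** Let $\theta^*$ minimize $F$ on $\Theta$. By convexity and unbiasedness,

$$\mathbb EF(\bar\theta)-F(\theta^*)\le\frac1N\,\mathbb E\sum_i\langle\tilde g_i,\vartheta_i-\theta^*\rangle\le\frac{\bar R}N=\tilde O(D\Gamma).$$

**Part (ii).** We use the conversion of Cutkosky, Mehta, and Orabona [20]. Run RewindGuard on the ball of radius $\rho/N$ centered at zero, and treat $\vartheta_i$ as an increment. When task $i$ opens, set $z_i=z_{i-1}+\vartheta_i$, and request the gradient at a uniformly random point $y_i$ of the segment from $z_{i-1}$ to $z_i$. The proof of (7) does not depend on where gradients are evaluated, so $\bar R=\tilde O(\rho\Gamma)$.

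The function $F$ is differentiable and $G$-Lipschitz. Integrating along the segment gives $\mathbb E\langle\tilde g_i,\vartheta_i\rangle=\mathbb E[F(z_i)-F(z_{i-1})]$. Therefore

$$\bar R=\mathbb E[F(z_N)-F(z_0)]+\rho\,\mathbb E\Big\|\frac1N\sum_i\tilde g_i\Big\|.$$

The vectors $\tilde g_i-\nabla F(y_i)$ are martingale differences, so their average has expected norm at most $G/\sqrt N$. All the points $y_i$ lie within distance $\rho$ of $z_0$. Hence

$$\mathbb E\|\nabla F(z_0)\|_\rho\le\frac{\mathbb E[F(z_0)-F(z_N)]}{\rho}+\tilde O(\Gamma).$$

Start each run from the last point of the previous run, and cancel any open tasks. Let $z$ be the starting point of a uniformly random run. The function values telescope over the $K$ runs, which gives the stated bound. ∎
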